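\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title{Five Tasks Suffice: Task Diversity for Deep Linear Transformers and Application to Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which pre-training distributions force a deep linear transformer to solve every linear system in-context. The network has any number $L\ge2$ of single-head layers, with no sparsity, symmetry or weight tying. We give a linear-algebraic diversity condition, independent of depth and width, under which every empirical risk minimizer approaches the same algorithm on all tasks. With prompts of length $n$ in training and $m$ at inference, its out-of-domain error is $O(m^{-(3^L-1)/2}+n^{-1})$, and the exponent of $m$ is optimal. For wide networks with $L\ge3$ the condition is also necessary for in-domain optimality to imply this rate. Five generic tasks satisfy it in every dimension $d\ge4$. After any four tasks, some network with the optimal in-domain rate fails on almost every new system. The proof rests on a rigidity theorem for the matrix polynomials computed by attention. As an application, pre-training on five random convection--diffusion equations yields a solver for all linear systems of the same size.
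\end{abstract}

\section{Introduction}
A transformer performs \emph{in-context learning} (ICL) when it solves a new task from examples placed in its prompt, with its weights frozen. In scientific computing the hope is that a model pre-trained on a few equations will then solve many others \cite{yang}. One therefore wants to know how rich the pre-training tasks must be for such transfer to be guaranteed.

Cole, Lu, Xu and Zhang \cite{cole} made this question precise for linear systems $Ay=x$. Their model is one linear attention layer in which all weights except two $d\times d$ blocks are set to zero. They showed that the trained model generalizes to all systems if only scalar matrices commute with all the ratios $A_1A_2^{-1}$ of pre-training tasks. They left open the role of depth, and the appropriate notion of diversity for richer models.

There are good reasons to expect depth to destroy such a guarantee. The output of an $L$-layer network is a polynomial of degree up to $3^L-1$ in $A^{-1}$, so there seems to be ample room to fit a few tasks and fail on the rest. The method of \cite{cole} is to describe all minimizers of the risk at infinite prompt length. With two layers, some of these minimizers do fail whenever there are fewer than $d$ tasks.

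We show that training on finite prompts excludes all such solutions. A minimizer must cancel the sampling fluctuations of the prompt to the highest order that its depth allows. This requirement is so rigid that five tasks determine what the network does on every other task.

\subsection{Our contributions}
\begin{enumerate}
\item \textbf{(Out-of-domain generalization at every depth):} We introduce \emph{quadratic diversity}. Under this condition, the in-domain risk of a fully parameterized deep network controls its error on every task, including under covariate shift; see Theorem \ref{thm:main}.
\item \textbf{(Necessity and the exact number of tasks):} Without quadratic diversity, there are networks with the optimal in-domain rate that lose this rate, or fail altogether, out of domain. The least size of a quadratically diverse set is exactly five; see Theorems \ref{thm:nec} and \ref{thm:five}.
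\item \textbf{(Application to operator learning):} Five random convection--diffusion equations are quadratically diverse. Self-adjoint equations never are, and for them we prove transfer to all symmetric systems and show that nothing more is guaranteed; see Corollary \ref{cor:pde}.
\end{enumerate}

\subsection{Related work}
\paragraph{Task diversity} The closest works are \cite{cole} and its sequel \cite{sehgal}, which verifies the centralizer condition for random Schr\"odinger operators. Both concern the two-block, one-layer model. For scalar regression, a diversity threshold was observed in \cite{raventos}. The dependence of one-layer linear attention on the number and geometry of the pre-training tasks is analyzed in \cite{wu,lu,letey,kwon}. We know of no earlier guarantee under arbitrary task shifts for trained deep networks with unrestricted weight matrices.

\paragraph{Deep linear transformers} Global minimizers for one layer were found in \cite{ahn,zhang}, and \cite{ahn} also studies critical points of deep sparse models. The work \cite{looped} characterizes the minimizers of a sparse, weight-tied network trained on Gaussian regression tasks, and proves robustness to covariate shift. In contrast, \cite{depth} constructs minimizers with untied weights that are very fragile, for specially chosen laws of the prompt covariance. It is known that attention layers can run Newton-type iterations \cite{fu,vlad} and that the degree of the output grows like $3^L$ \cite{li}. Identifiability of linear attention from its full input--output map is studied in \cite{henry}; here the map is observed on five tasks only. Our proof borrows the language of algebraic branching programs \cite{nisan}, and its first step adapts the classical uniqueness of minimal realizations \cite{berstel}.

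\section{Problem set-up}
\subsection{In-context learning of linear systems}
We use the data model of \cite{cole}. A task is an invertible matrix $A\in\R^{d\times d}$ with law $P_\A$. A prompt of length $n$ consists of pairs $(x_i,y_i)_{i\le n}$ with $y_i=A^{-1}x_i$, together with a query $x_{n+1}$. Unmarked matrix norms are operator norms.

\begin{assumption}\label{ass}
We have $d\ge4$. Tasks lie in $\A=\{A:\|A\|,\|A^{-1}\|\le c_\A\}$, where $c_\A>1$ is arbitrary. The covariates are independent of the task and are i.i.d.\ $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.
\end{assumption}
This assumption is in force throughout.

\subsection{Linear transformer architecture}
Fix a depth $L\ge2$ and a width $k\ge4d$. The input tokens in $\R^k$ are $z_i=(x_i,y_i,0)$ for $i\le n$ and $z_{n+1}=(x_{n+1},0,0)$. Layer $l$ performs the update
\begin{equation}\label{eq:layer}
z_i\ \leftarrow\ z_i+\frac1n\sum_{j=1}^n P_lz_j\,(z_j^TQ_lz_i),\qquad 1\le i\le n+1,
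\end{equation}
with arbitrary $P_l,Q_l\in\R^{k\times k}$. As in \cite{ahn}, the query is not attended to. The prediction $y^\theta_{n+1}$ is the second $d$-dimensional block of the last token after $L$ layers. We write $\theta=(P_l,Q_l)_{l\le L}$ and $\|\theta\|=\max_l\max(\|P_l\|,\|Q_l\|)$.

It is convenient to whiten the covariates. Put $\xi_i=\Sigma^{-1/2}x_i$ and
\[
X=\frac1n\sum_{i=1}^n\xi_i\xi_i^T,\quad E=X-I,\quad B=A^{-1}\Sigma^{1/2},\quad
W_A=\begin{pmatrix}\Sigma^{1/2}\\ B\end{pmatrix},\quad W_0=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix}.
\]
Then $(x_i,y_i)=W_A\xi_i$, and the correct label is $B\xi_{n+1}$. Set
\[
p=\frac{3^{L-1}-1}{2},\qquad D=3p+1=\frac{3^L-1}{2}.
\]
By Lemma \ref{lem:normal} below, $y^\theta_{n+1}=f_{\theta,A}(X)\xi_{n+1}$, where $f_{\theta,A}$ is a matrix-valued polynomial of degree at most $D$ that vanishes at $X=0$.

\subsection{Generalization of ICL}
The population risk is $\Rk_n(\theta)=\Ex\|y_{n+1}^\theta-A^{-1}x_{n+1}\|^2$. Its empirical version $\Rk_{n,N}$ averages the loss over $N$ independent prompts. Following \cite{cole}, a pre-trained transformer is any
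\[
\widehat\theta\in\arg\min_{\|\theta\|\le M}\Rk_{n,N}(\theta).
\]
Here $M\ge\max(4,3^{L-1}\|\Sigma^{-1}\|)$ is fixed. Training on five tasks means that $P_\A$ has five atoms; each task may appear in many prompts.

We write $\Rk'_m(\theta;A)$ for the risk on a fixed task $A$ when the prompt has length $m$ and the covariates have law $\mathcal N(0,\Sigma')$, with $\|\Sigma'\|\le c_\Sigma$. Unless $\Sigma'$ appears in a statement, it equals $\Sigma$. The threshold $n_0$, the constant $C$ and all implicit constants may depend on $d,L,k,M,\Sigma,P_\A,c_\A,c_\Sigma$. They never depend on $n,m,N$ or $\theta$.

\section{Main results}
\subsection{In-domain generalization}\label{sec:in}
We first record the benchmark that pre-training attains. Define the truncated Neumann series
\[
f^*_A(X)=B\big(I-(I-X)^D\big).
\]

\begin{proposition}\label{prop:in}
Some $\theta^*$ with $\|\theta^*\|\le M$ satisfies $f_{\theta^*,A}=f_A^*$ for all $A$. For $n\ge n_0$, every $\theta$ satisfies $\Rk_n(\theta)\gtrsim n^{-D}$, and with probability at least $1-C/N$ every pre-trained transformer satisfies $\Rk_n(\widehat\theta)\lesssim n^{-D}$.
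\end{proposition}

The short proof is in Appendix \ref{app:in}. It uses a degree count and the classical third-order hyperpower iteration. Proposition \ref{prop:in} says nothing about $\widehat\theta$ outside $\supp(P_\A)$, which is our main concern.

\subsection{Out-of-domain generalization}
Attention compares two tokens through a bilinear form. On the data of task $A$, a form $\Omega\in\R^{2d\times2d}$ restricts to
\[
\Omega[A]:=W_A^T\,\Omega\,W_A\in\R^{d\times d}.
\]
The form $J_0=\diag(\Sigma^{-1},0)$ ignores the labels and has $J_0[A]=I$ for every $A$.

\begin{definition}\label{def:div}
The distribution $P_\A$, or its support, is \textbf{quadratically diverse} if the only forms $\Omega$ with $\Omega[A]\in\R I$ for every $A\in\supp(P_\A)$ are the multiples of $J_0$.
\end{definition}

For finitely many tasks this is a rank condition on a single linear system. It involves neither the depth nor the width.

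\begin{theorem}\label{thm:main}
Let $P_\A$ be quadratically diverse and $n\ge n_0$. For every $\theta$ with $\|\theta\|\le M$ and every symmetric $X$,
\begin{equation}\label{eq:main1}
\sup_{A\in\A}\big\|f_{\theta,A}(X)-f_A^*(X)\big\|^2\lesssim n^{D-1}\Rk_n(\theta)\,(1+\|X\|)^{2D}.
\end{equation}
Consequently, with probability at least $1-C/N$, every pre-trained transformer satisfies, for all $m\ge1$ and all $\Sigma'$,
\begin{equation}\label{eq:main2}
\sup_{A\in\A}\Rk'_m(\widehat\theta;A)\lesssim\Big(\frac1m+\|\Sigma'-\Sigma\|^2\Big)^{D}+\frac1n .
\end{equation}
\end{theorem}

No distance between the training and test tasks appears in \eqref{eq:main2}. The exponent of $m$ cannot be improved, by Proposition \ref{prop:in} applied to a single task. Covariate shift costs $\|\Sigma'-\Sigma\|^{3^L-1}$, although training uses only one covariance. Since \eqref{eq:main1} holds for every $\theta$, the bound \eqref{eq:main2} applies to any training procedure that comes within a constant factor of the minimal risk.

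The next result is a converse.

\begin{theorem}\label{thm:nec}
Let $k\ge2^Ld$ and let $M$ be sufficiently large. In each case below there is a $\theta$ with $\|\theta\|\le M$ such that $f_{\theta,A}=f^*_A$ on $\supp(P_\A)$, so that $\Rk_n(\theta)\lesssim n^{-D}$, and such that the stated failure occurs.
\begin{enumerate}
\item If a form $\Omega\neq0$ has $\Omega[A]=0$ on $\supp(P_\A)$, then $\lim_{m\to\infty}\Rk'_m(\theta;A)=\|B\,\Omega[A]\|_F^2$ for all $A$. This limit is positive for almost every $A$.
\item If $L\ge3$ and $P_\A$ is not quadratically diverse, then $\liminf_{m\to\infty}m\,\Rk'_m(\theta;A)>0$ for almost every $A$.
\end{enumerate}
\end{theorem}

For such networks with $L\geq3$, inequality \eqref{eq:main1} therefore holds if and only if $P_\A$ is quadratically diverse. It remains to count tasks.

\begin{theorem}\label{thm:five}
\begin{enumerate}
\item Let $\mathcal T$ be a linear subspace of $\R^{d\times d}$ that contains all tridiagonal matrices. Then Lebesgue-almost every five-tuple in $\mathcal T$ is quadratically diverse.
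\item For any four tasks, some form $\Omega\ne0$ has $\Omega[A]=0$ on all four.
\end{enumerate}
\end{theorem}

\paragraph{Why the prompt length must be finite} Diversity is defined in \cite{cole} through all minimizers of $\Rk_\infty(\theta)=\Ex_A\|f_{\theta,A}(I)-B\|_F^2$. That approach cannot give Theorem \ref{thm:main}. If there are fewer than $d$ tasks, choose unit vectors $u,w$ with $u^TBw=0$ on each of them. Let the first layer add $BX\xi_i$ to the label block and to a spare block. Let the second layer use the score $\xi_j^Tww^T\xi_i$ and the value $uu^TBX\xi_j$, and let the other layers vanish. Then $f_{\theta,A}(X)=BX+uu^TBX^2ww^T$. This network has $\Rk_\infty(\theta)=0$, yet it fails on every task with $u^TBw\ne0$.

\section{Application to operator learning}\label{sec:pde}
Consider the Dirichlet problem
\begin{equation}\label{eq:pde}
-(au')'+bu'+Vu=g\ \text{ on }(0,1),\qquad u(0)=u(1)=0.
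\end{equation}
Centered differences with mesh size $h=1/(d+1)$ give the tridiagonal matrix
\[
A_{i,i\pm1}=-\frac{a_{i\pm1/2}}{h^2}\pm\frac{b_i}{2h},\qquad A_{ii}=\frac{a_{i-1/2}+a_{i+1/2}}{h^2}+V_i .
\]
The covariates are the grid values of the source $g$, and the labels are the discrete solutions. We take the coefficients to be random, with $A\in\A$ almost surely.

\begin{corollary}\label{cor:pde}
\begin{enumerate}
\item Suppose the grid values of $(a,b,V)$ have a joint density, and let $P_\A$ be uniform on five independent draws. Almost surely, the conclusions of Theorem \ref{thm:main} hold.
\item Suppose $b=0$ and the grid values of $(a,V)$ have a joint density, and let $P_\A$ be the law of $A$. Then \eqref{eq:main2} holds with the supremum restricted to symmetric $A\in\A$, and with $1/n$ replaced by a sequence tending to zero. In the setting of Theorem \ref{thm:nec}, some network with $\Rk_n(\theta)\lesssim n^{-D}$ has positive limiting error on every nonsymmetric task.
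\end{enumerate}
\end{corollary}

In the first case, the test problem may be any equation, under any discretization, whose matrix lies in $\A$. The second case is the class of equations studied in \cite{cole}. There the obstruction is Green's identity $x^Ty'=y^Tx'$, which a deep network can test on its prompt.

\section{Proofs of main results}
To prove Theorem \ref{thm:main}, we first write the network as a polynomial in $X$ whose coefficients are restricted forms $\Omega[A]$. An optimal rate forces the error to be nearly homogeneous of degree $D$ in $E$. The main step, Proposition \ref{prop:rigid}, shows that exact homogeneity on a \emph{single} task makes these coefficients scalar matrices. Diversity then makes them independent of the task. The same step, applied to first-order perturbations, gives the rate. To use it twice, we state it for a general algebra.

\subsection{A normal form}
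Let $\B$ be a nonnegatively graded real algebra with a unit, a degree-preserving transposition, and an element $E=E^T$ of degree one. Put $X=1+E$. We call elements of degree zero \emph{letters}, and real multiples of $1$ \emph{scalars}. A \emph{word} is a product $Y_0EY_1\cdots EY_r$, $r\geq 0$, with invertible letters $Y_i$. We write $[g]_j$ for the part of $g$ of degree $j$. All spans are real. The main example is the algebra $\B_{\rm mat}$ of polynomial maps from symmetric matrices $E$ to $\R^{d\times d}$.

A \emph{circuit} consists of letters $\ell_{ij}$ $(1\le i<j\le p+1)$, $\ell_i',a_i$ $(1\le i\le p)$ and $b_i,c_{ij}$ $(1\le i,j\le p+1)$, subject to
\begin{equation}\label{eq:gap}
b_3=c_{3j}=c_{j3}=0\ \text{ for all $j$, if } p>1.
\end{equation}
Set $\phi_{p+1}=\phi'_{p+1}=1$ and, for $i=p,\dots,1$,
\[
\psi_i=\sum_{j=i+1}^{p+1}\ell_{ij}\phi_j,\quad\phi_i=X\psi_i,\qquad
\psi'_i=\ell'_i+\sum_{j=i+1}^{p}\ell_{ij}\phi'_j,\quad\phi'_i=X\psi_i'.
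\]
The \emph{output} of the circuit is
\begin{equation}\label{eq:circuit}
f=\sum_{i\le p}a_i\phi_i'+UXK,\qquad\text{where } U=\sum_ib_i\phi_i,\quad K=\sum_{i,j}\phi_i^Tc_{ij}\phi'_j .
\end{equation}

Let $\W$ be the Euclidean space of tuples $\omega$ of forms $\Omega_{ij},\Psi_{ij}\in\R^{2d\times2d}$ and matrices $\Lambda_i,\Lambda'_i\in\R^{d\times2d}$, with $\Lambda'_3=0$ and $\Psi_{3j}=\Psi_{j3}=0$ if $p>1$. Let $f_{\omega,A}\in\B_{\rm mat}$ be the output of the circuit
\begin{equation}\label{eq:letters}
\ell_{ij}=\Omega_{ij}[A],\quad \ell_i'=W_A^T\Omega_{i,p+1}W_0,\quad c_{ij}=\Psi_{ij}[A],\quad a_i=\Lambda_iW_A,\quad b_i=\Lambda_i'W_A .
\end{equation}

Given labels $\gamma_{ij}$ for $0\le i<j\le r+1$, the \emph{path sum in $S$ from $i$ to $j$} is
\[
\sum_{q\ge0}\ \sum_{i<i_1<\dots<i_q<j}\gamma_{ii_1}S\gamma_{i_1i_2}\cdots S\gamma_{i_qj},
\]
where the term $q=0$ is $\gamma_{ij}$. The vertices $1,\dots,r$ are called \emph{inner}. By default a path sum runs from $0$ to $r+1$.

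\begin{lemma}\label{lem:normal}
There is a polynomial map $\theta\mapsto\omega(\theta)\in\W$ with $f_{\theta,A}=f_{\omega(\theta),A}$ for all $A$.
\end{lemma}

\begin{proof}
Pad $W_A$ and $W_0$ with zeros to $k$ rows, and let $S=W_AXW_A^T$. By \eqref{eq:layer}, the first $l$ layers multiply every token by a matrix $T_l$, where
\[
T_0=I,\qquad T_l=(I+P_lT_{l-1}ST_{l-1}^TQ_l)\,T_{l-1}.
\]
Path sums in $S$ are closed under transposition and under adding a constant. They are also closed under products. Indeed, list the inner vertices of the first factor before those of the second, and label an edge from the first factor to the second by $\gamma_{i,r+1}\gamma'_{0j}$. Hence $T_l$ is a path sum in $S$ with $(3^l-1)/2$ inner vertices, whose labels are $k\times k$ matrices depending polynomially on $\theta$.

For $l=2$, vertex $3$ belongs to the factor $T_1^T$. It can only be reached through vertex $2$, the displayed factor $S$, so $\gamma_{03}=0$. This persists for $l>2$, since the first vertices of $T_l$ are those of the leftmost $T_{l-1}$.

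Let $\gamma_{ij}$ be the labels of $T=T_{L-1}$, and let $\Omega_{ij}$ be their leading $2d\times2d$ blocks. Then
\[
TW_A=\sum_{i\le p+1}\gamma_{0i}W_A\phi_i,\qquad TW_0=W_0+\sum_{i\le p}\gamma_{0i}W_A\phi_i' .
\]
Let $O$ extract the label block, so that $OW_0=0$. Substitute these formulas into
\[
f_{\theta,A}=OTW_0+OP_L(TW_A)X(TW_A)^TQ_L(TW_0).
\]
This gives \eqref{eq:circuit}. The letters have the form \eqref{eq:letters}; for $c_{i,p+1}$ we use $W_0=\diag(I_d,0)W_A$. Finally, $\gamma_{03}=0$ gives \eqref{eq:gap}.
\end{proof}

\subsection{Cancellation}
Call $\B$ \emph{admissible} if $E$ is not a zero divisor and, for every letter $Y$ and word $F$,
\begin{equation}\label{eq:div}
YEF\in E\B\quad\Longrightarrow\quad Y\text{ is a scalar}.
\end{equation}
Our second example records first-order perturbations of real polynomials in $E$, modulo scalars. The algebra $\B_{\rm tan}$ consists of pairs $(\pi,\varphi)$, where $\pi\in\R[z]$ and $\varphi(\lambda,\mu)$ is a polynomial with coefficients in $\R^{d\times d}/\R I$. It is graded by total degree, with
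\[
(\pi,\varphi)(\pi',\varphi')=\big(\pi\pi',\ \pi(\lambda)\varphi'+\varphi\,\pi'(\mu)\big),\qquad(\pi,\varphi)^T=\big(\pi,\varphi(\mu,\lambda)^T\big),\qquad E=(z,0).
\]
The monomial $Y\lambda^i\mu^j$ represents the perturbation $E^iYE^j$. A letter is invertible exactly when its first component is nonzero.

\begin{lemma}\label{lem:adm}
The algebras $\B_{\rm mat}$ and $\B_{\rm tan}$ are admissible.
\end{lemma}

\begin{proof}
Clearly $E$ is not a zero divisor in either algebra. In $\B_{\rm tan}$, the second component of an element of $E\B$ vanishes at $\lambda=0$. For $YEF$, its value there is the second component of $Y$ times a nonzero monomial in $\mu$. This proves \eqref{eq:div}.

For $\B_{\rm mat}$, we first claim that for invertible $H$ the polynomial
\[
\det(\Phi^TH\Phi)=(u^THu)(v^THv)-(u^THv)(v^THu),\qquad\Phi=(u\ \ v)\in\R^{d\times2},
\]
is not identically zero. If $H$ is skew-symmetric, it equals $(u^THv)^2$. Otherwise $q(v)=v^THv$ is a nonzero quadratic form. If the determinant vanished identically, the linear form $v\mapsto u^THv$ would divide $q$ whenever $q(u)\ne0$. This would give $q$ infinitely many non-proportional linear factors, so the claim holds.

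Now let $F=Y_0E\cdots EY_r$ and $YEF\in E\B$. Evaluate at $E=\Phi\Phi^T$ and multiply on the left by $w^T$, where $w^T\Phi=0$:
\[
w^TY\Phi\,(\Phi^TY_0\Phi)\cdots(\Phi^TY_{r-1}\Phi)\,\Phi^TY_r=0.
\]
By the claim, $w^TY\Phi=0$ for a dense set of $\Phi$. By continuity, $Y$ preserves every two-dimensional subspace. Every line is an intersection of two such subspaces, so $Y$ is a scalar.
\end{proof}

\begin{lemma}\label{lem:cancel}
In an admissible algebra the following hold, as do their mirror images under transposition.
\begin{enumerate}
\item Let $g_j$ have distinct degrees and leading terms that are words. If $\sum_jY_jEg_j\in E\B$, then all the letters $Y_j$ are scalars.
\item If a word $Y_0E\cdots EY_r$ lies in $Y_0'E\cdots Y_s'E\B$, with $s<r$ and invertible letters $Y_i'$, then $Y_i\in\R Y_i'$ for $i\le s$.
\item Let $(\pi_i)$ and $(\pi'_j)$ be two linearly independent families in $\R[E]$. If $\sum_{i,j}\pi_iY_{ij}\pi_j'\in\R[E]$, then all the letters $Y_{ij}$ are scalars.
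\end{enumerate}
\end{lemma}

\begin{proof}
For (1), discard the terms with scalar $Y_j$. If any term remains, the part of highest degree contradicts \eqref{eq:div}. For (2), apply \eqref{eq:div} to $Y_0'^{-1}Y_0$, cancel $Y_0'E$, and repeat. For (3), a change of basis reduces to monomials, and then to $\sum_{i=0}^rE^iY_iE^{r-i}\in\R E^r$. Here $Y_0$ is a scalar, trivially if $r=0$ and by \eqref{eq:div} otherwise. Remove that term, cancel $E$, and use induction.
\end{proof}

\subsection{Rigidity on a single task}
The output of a circuit has $[f]_D=H_0EH_1\cdots EH_D$, where
\begin{equation}\label{eq:top}
(H_0,\dots,H_D)=\big(b_1;\ \ell_{12},\dots,\ell_{p,p+1};\ \ell_{p,p+1}^T,\dots,\ell_{12}^T;\ c_{11};\ \ell_{12},\dots,\ell_{p-1,p},\ \ell'_p\big).
\end{equation}
In particular, $H_{2p+1-i}=H_i^T$ for $1\le i\le p$, and $H_{2p+1}=c_{11}$. Call the circuit \emph{exact} if all the $H_i$ are invertible and $[f]_j=0$ for $0<j<D$.

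\begin{proposition}\label{prop:rigid}
Consider an exact circuit over an admissible algebra.
\begin{enumerate}
\item All the $\ell_{ij}$ are scalars, and $\ell_i'\in\R\ell_p'$ for all $i$.
\item If moreover $\ell'_i=\ell_{i,p+1}$ for all $i$, then all the $c_{ij}$ are scalars.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $G_s=H_0E\cdots EH_s$ and $F_t=H_tE\cdots EH_D$ for the prefixes and suffixes of $[f]_D$.

\emph{Step 1: intermediate quantities are combinations of prefixes or suffixes.}
Define $K_j=\sum_{i<j}\ell_{ij}^TXK_i+\sum_ic_{ji}\phi'_i$ for $j=1,\dots,p+1$. Unrolling this recursion gives $K_{p+1}=K$. Consider the list
\[
(g_0,\dots,g_D)=\big(f;\ \psi_1XK,\dots,\psi_pXK;\ K_{p+1},\dots,K_1;\ \psi'_1,\dots,\psi'_p\big).
\]
The defining equations read $g_i=\gamma_{i,D+1}+\sum_{i<j\le D}\gamma_{ij}Xg_j$, for letters $\gamma_{ij}$ with $\gamma_{i,i+1}=H_i$. So $g_i$ is the path sum in $X$ from $i$ to $D+1$, and its leading term is $F_i$. Let $\tilde g_j$ be the path sum from $0$ to $j$. Then
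\begin{equation}\label{eq:prefixrec}
\tilde g_j=b_j+\sum_{1\le i<j}\tilde g_iX\ell_{ij}\quad(j\le p+1),\qquad \tilde g_{p+1}=U.
\end{equation}
Substitute $X=1+E$ in the equation for $g_i$, and expand each $g_j$ that is not preceded by $E$. By downward induction on $i$, there are letters $Y_i,Y_{ij}$ with
\begin{equation}\label{eq:chain}
g_i=Y_i+H_iEg_{i+1}+\sum_{j>i+1}Y_{ij}Eg_j\quad(i<D),\qquad g_D=H_D.
\end{equation}

We claim that $F_i-g_i\in\spn(g_{i+1},\dots,g_D)$ for $1\le i\le D$. Suppose that $i<D$ and that this holds for $i$ up to an added letter. For $i=0$ this is exactness. By \eqref{eq:chain},
\[
H_iEF_{i+1}=F_i=Y+H_iEg_{i+1}+\sum_{j>i+1}Y_j'Eg_j
\]
for some letters $Y,Y_j'$. Comparing the parts of degree zero gives $Y=0$. By Lemma \ref{lem:cancel}(1), each $H_i^{-1}Y'_j$ is a scalar. Cancelling $H_iE$ proves the claim for $i+1$.

Invert these triangular relations, and apply the same argument to the path sum $f^T$. We obtain, for $1\le i\le D$,
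\begin{equation}\label{eq:span}
g_i\in F_i+\spn(F_t:t>i),\qquad\tilde g_i\in G_{i-1}+\spn(G_s:s<i-1).
\end{equation}
In particular, there are real coefficients with
\[
U=\sum_{s=0}^p\eta_sG_s,\qquad K=\sum_{t=p+1}^D\kappa_tF_t,\qquad\eta_p=\kappa_{p+1}=1.
\]
Coefficients outside these ranges are taken to be zero. Since $f-UXK$ has degree at most $p$, exactness gives $[UXK]_{D-j}=0$ for $1\le j\le2p$. That is,
\begin{equation}\label{eq:star}
\sum_{t-s=j+1}\eta_s\kappa_t\,G_sEF_t+\sum_{t-s=j}\eta_s\kappa_t\,G_sF_t=0\qquad(1\le j\le 2p).
\end{equation}

\emph{Step 2: if $p+1\le t\le2p$ and $\kappa_t\ne0$, then $H_t$ is a scalar.}
Let $s$ be the least index with $\eta_s\ne0$, and take $j=t-s$ in \eqref{eq:star}. Every term other than $\eta_s\kappa_tG_sF_t$ lies in $G_sE\B$. Cancelling $G_s$ gives $H_tEF_{t+1}\in E\B$, and \eqref{eq:div} applies.

\emph{Step 3: the run of scalars around the central $X$.}
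Suppose that one of $H_{p+1},\dots,H_{2p+1}$ is not a scalar, and let $H_\beta$ be the first. Put $\alpha=2p+1-\beta$ and $r=\beta-\alpha$, so that $r$ is odd. By the symmetry in \eqref{eq:top}, $H_i$ is a scalar for $\alpha<i<\beta$, and either $\alpha=0$ or $H_\alpha$ is not a scalar. Thus
\[
\sum_{s\ge\alpha}\eta_sG_s=\rho\,G_\alpha u(E),\qquad\sum_{t\le\beta}\kappa_tF_t=\rho'\,v(E)F_\beta,
\]
where $\rho,\rho'$ are nonzero reals and $u,v$ are real monic polynomials of degree $(r-1)/2$. We claim that
\begin{equation}\label{eq:run}
u(z)(1+z)v(z)=z^r+1,\qquad\kappa_t=0\ \text{ for }\beta<t\le p+r .
\end{equation}

Write $u(z)(1+z)v(z)=\sum_j\chi_jz^{r-j}$. Let $\eta'_j=\eta_{p-j}$ if $p-j<\alpha$, and $\eta'_j=0$ otherwise. Let $\kappa'_j=\kappa_{p+1+j}$ if $p+1+j>\beta$, and $\kappa'_j=0$ otherwise. Suppose that $(\chi_j,\eta'_j,\kappa'_j)\ne0$ for some $1\le j<r$, and take the least such $j$. By minimality, \eqref{eq:star} reduces to
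\[
\rho\rho'\chi_j\,G_\alpha E^{r-j}F_\beta+\eta'_j\,G_{p-j}EF_{p+1}+\kappa'_j\,G_pEF_{p+1+j}=0 .
\]
Number the letters of each word from $0$. The first and third words lie in $G_\alpha E\B$. If $\eta'_j\ne0$, then $\alpha>0$ and the second word lies there too. Its letter in position $\alpha$ is the scalar $H_{\alpha+j}$. By Lemma \ref{lem:cancel}(2), $H_\alpha$ is then a scalar, which is false. So $\eta_j'=0$.

If $\kappa_j'\ne0$, then $\alpha<\beta-j\le p$ and the third word lies in $\B EF_\beta$. By the mirror image of Lemma \ref{lem:cancel}(2), its letter in position $\beta-j$ is proportional to $H_\beta$. That letter is the scalar $H_{\beta-j}$, again a contradiction. So $\kappa'_j=0$, and then $\chi_j=0$, contrary to the choice of $j$.

Hence $u(z)(1+z)v(z)=z^r+\chi_r$, and setting $z=-1$ gives $\chi_r=1$. This proves \eqref{eq:run}.

\emph{Step 4: proof of (1).}
In the situation of Step 3, \eqref{eq:run} gives $v(0)\ne0$, and hence $\kappa_\beta\ne0$. Step 2 then forces $\beta=2p+1$. So in all cases $H_1,\dots,H_{2p}$ are scalars.

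By \eqref{eq:span}, $H_0^{-1}\tilde g_j$ is a real polynomial in $E$ of degree $j-1$ for $j\le p+1$. Applying Lemma \ref{lem:cancel}(3) to \eqref{eq:prefixrec} shows that every $\ell_{ij}$ is a scalar. Also by \eqref{eq:span}, $\psi_i'\in\R[E]\ell'_p$ for all $i$. The equation defining $\psi_i'$ then gives $\ell'_i\in\R\ell'_p$.

\emph{Step 5: proof of (2).}
Now $\phi'_i=\phi_i$ is a real polynomial in $E$ of degree $p+1-i$. So the $\phi_i$ form a basis of the real polynomials of degree at most $p$. All $H_t$ with $t\ge1$ are scalars, except possibly $c_{11}$. If $c_{11}$ is a scalar, then $K\in\R[E]$, and Lemma \ref{lem:cancel}(3) finishes the proof.

Otherwise, Step 3 applies with $\alpha=0$ and $r=2p+1=3^{L-1}$. It gives $u(z)(1+z)v(z)=z^r+1$ and, for some real $\rho''\ne0$,
\[
\sum_ib_i\phi_i=\rho H_0u(E),\qquad\sum_{i,j}\phi_ic_{ij}\phi_j=\rho''v(E)\,c_{11}E^p .
\]
Let $\hat u_i,\hat v_i,\hat w_i$ be the coordinates of $u(E),v(E),E^p$ in the basis $(\phi_i)$. Note that $\hat v_1,\hat w_1\ne0$. Comparing degrees gives $b_i=\rho\hat u_iH_0$. By Lemma \ref{lem:cancel}(3), each $c_{ij}-\rho''\hat v_i\hat w_jc_{11}$ is a scalar. If $p>1$, condition \eqref{eq:gap} therefore yields $\hat u_3=\hat v_3=\hat w_3=0$.

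Write $u=z^p+u_1z^{p-1}+u_2z^{p-2}+\cdots$, and similarly for $v$, with $u_2=v_2=0$ if $p=1$. Only $\phi_1$ and $\phi_2$ contribute to the three leading coefficients of $z^p,u,v$. So the vectors $(1,0,0)$, $(1,u_1,u_2)$, $(1,v_1,v_2)$ are dependent, that is, $u_1v_2=u_2v_1$. This contradicts the next lemma.
\end{proof}

\begin{lemma}\label{lem:galois}
Let $r=2p+1\ge3$ be a power of $3$. If $u,v$ are real monic polynomials of degree $p$ with $u(z)(1+z)v(z)=z^r+1$, then $u_1v_2\ne u_2v_1$.
\end{lemma}

\begin{proof}
We have $u=\prod_{\zeta\in\mathcal Z}(z+\zeta)$, where $\mathcal Z$ consists of $p$ of the $2p$ nontrivial $r$-th roots of unity, and $v$ is the product over the others. Let $s=\sum_{\mathcal Z}\zeta$ and $s'=\sum_{\mathcal Z}\zeta^2$. The corresponding sums for $v$ are $-1-s$ and $-1-s'$. Newton's identities give
\[
u_1=s,\quad2u_2=s^2-s',\quad v_1=-1-s,\quad 2v_2=(1+s)^2+1+s'.
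\]
So $u_1v_2=u_2v_1$ is equivalent to $s'=g(s)$, where $g(x)=2x^3+3x^2+2x$.

Suppose this holds. The automorphism $\sigma:\zeta\mapsto\zeta^2$ of the $r$-th cyclotomic field sends $s$ to $g(s)$. Since $g$ has integer coefficients, $\sigma^j(s)$ is the $j$-th iterate of $g$ at $s$. As $\sigma$ has finite order, $s$ is a periodic point of $g$. But $s=u_1$ is real and $g$ is strictly increasing on $\R$. Hence $g(s)=s$, which means $s\in\{0,-1,-\frac12\}$.

The value $-\frac12$ is not an algebraic integer. The ring homomorphism $\mathbb Z[e^{2\pi i/r}]\to\mathbb F_3$ that sends $e^{2\pi i/r}$ to $1$ sends $s$ to $p\equiv1\pmod 3$. This excludes $0$ and $-1$.
\end{proof}

\subsection{Stability and proof of Theorem \ref{thm:main}}
Let $\W_0\subset\W$ be the subspace on which all $\Omega_{ij},\Psi_{ij}$ are multiples of $J_0$ and all $\Lambda_i,\Lambda_i'$ are multiples of $(0\ \ I)$. For $\sigma\in\W_0$ we have
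\[
f_{\sigma,A}=B\,\pi_\sigma(E),
\]
where the real polynomial $\pi_\sigma$ does not depend on $A$ and satisfies $\pi_\sigma(-1)=0$. Let $|\cdot|$ be the Euclidean norm of the coefficients of a polynomial map, and define the defect $\Delta$ by
\[
\Delta(\omega)^2=\sum_{j<D}\Ex_{A\sim P_\A}\big|[f_{\omega,A}-B]_j\big|^2 .
\]

\begin{proposition}\label{prop:stab}
If $P_\A$ is quadratically diverse, then $\operatorname{dist}(\omega,\W_0)\lesssim\Delta(\omega)$ on every bounded subset of $\W$.
\end{proposition}

\begin{proof}
\emph{Step 1: the output weights.} Let $\pi_t$ be linearly independent real polynomials of degree at most $D$ that vanish at $-1$. Suppose that matrices $\Lambda_t\in\R^{d\times 2d}$ and reals $\delta_j$ satisfy
\[
\Big[\sum_t\Lambda_tW_A\pi_t(E)\Big]_j=\delta_jBE^j\qquad\text{for } j<D \text{ and } A\in\supp(P_\A).
\]
We show that every $\Lambda_t$ is a multiple of $(0\ \ I)$. Put $E=zI$. Vanishing at $z=-1$ determines the coefficient of $z^D$, so $\sum_t\Lambda_tW_A\pi_t(z)$ equals $B$ times a real polynomial independent of $A$. By linear independence, there are constants $s_t$ with
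\begin{equation}\label{eq:readout}
\big(\Lambda_t-s_t(0\ \ I)\big)W_A=0\quad\text{on }\supp(P_\A).
\end{equation}
The form $(I\ \ 0)^T(\Lambda_t-s_t(0\ \ I))$ thus restricts to zero on the support. By diversity it is a multiple of $J_0$, and since $J_0[A]=I$, it is zero.

\emph{Step 2: $\Delta(\omega)=0$ implies $\omega\in\W_0$.} By continuity, $f_{\omega,A}=B+H_0E\cdots EH_D$ for every $A\in\supp(P_\A)$. Setting $X=0$ gives $H_0\cdots H_D=\pm B$, so the circuit is exact. By Proposition \ref{prop:rigid}(1), each $\Omega_{ij}[A]$ is a scalar, and diversity gives $\Omega_{ij}\in\R J_0$. Since $J_0W_0=J_0W_A$, we get $\ell'_i=\ell_{i,p+1}$. Proposition \ref{prop:rigid}(2) and diversity now give $\Psi_{ij}\in\R J_0$.

It follows that the $\phi_i$ $(i\le p)$ and $\phi_iXK$ $(i\le p+1)$ are real polynomials independent of $A$. They have distinct degrees and are divisible by $X$. Step 1, applied to \eqref{eq:circuit}, shows that $\omega\in\W_0$.

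\emph{Step 3: the linear bound.} Suppose the proposition fails. Then there is a bounded sequence $\omega_q=\sigma_q+t_q\nu_q$, with $\sigma_q\in\W_0$, unit vectors $\nu_q\perp\W_0$ and $t_q>0$, such that $\Delta(\omega_q)/t_q\to0$. Pass to a subsequence along which $\sigma_q\to\sigma$, $\nu_q\to\nu$ and $t_q$ converges. By Step 2, $t_q\to0$ and $\Delta(\sigma)=0$.

Let $\dot f_A$ be the derivative of $\omega\mapsto f_{\omega,A}$ at $\sigma$ in the direction $\nu$. Uniformly in $A\in\A$,
\[
f_{\omega_q,A}-B=B\big(\pi_{\sigma_q}(E)-1\big)+t_q\dot f_A+o(t_q).
\]
Divide by $t_q$. For $j<D$, the map $A\mapsto[\dot f_A]_j$ is then an $L^2(P_\A)$ limit of multiples of $A\mapsto BE^j$. Hence there are reals $\delta_j$ with
\begin{equation}\label{eq:tangent}
[\dot f_A]_j=\delta_jBE^j\qquad\text{for }j<D\text{ and }A\in\supp(P_\A).
\end{equation}

Fix such an $A$, and multiply the letters $a_i,b_i$ on the left by $B^{-1}$. All letters of $\sigma$ are now scalars. Form the circuit over $\B_{\rm tan}$ whose letters are the pairs (letter of $\sigma$, letter of $\nu$ modulo $\R I$). The product rule gives an expansion $B^{-1}\dot f_A=\sum E^iY_{ij}E^j$, and shows that the new circuit has output $(\pi_\sigma,\sum Y_{ij}\lambda^i\mu^j)$. By \eqref{eq:tangent} and Lemma \ref{lem:cancel}(3), $Y_{ij}$ is a scalar whenever $i+j<D$. Since the circuit of $\sigma$ is exact, so is the new circuit.

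We now argue as in Step 2, over $\B_{\rm tan}$. Proposition \ref{prop:rigid}(1) and diversity show that the components $\Omega_{ij}$ of $\nu$ are multiples of $J_0$. Part (2) then applies and gives the same for its components $\Psi_{ij}$. As $\nu\perp\W_0$, all these components vanish. So $\dot f_A$ has the form treated in Step 1, with the remaining components of $\nu$ as coefficients. By \eqref{eq:tangent} they are multiples of $(0\ \ I)$, and hence they vanish too. Thus $\nu=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The point $\omega=\omega(\theta)$ ranges over a bounded set. By Lemma \ref{lem:risk} in the appendix, $\Delta:=\Delta(\omega)$ satisfies $\Delta^2\lesssim n^{D-1}\Rk_n(\theta)$. Let $\sigma$ be the projection of $\omega$ onto $\W_0$. Proposition \ref{prop:stab} and the compactness of $\A$ give
\[
\sup_{A\in\A}\big|f_{\theta,A}-B\pi_\sigma(E)\big|\lesssim\Delta .
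\]
Comparing this with the definition of $\Delta$, the coefficients of $\pi_\sigma-1$ of degree less than $D$ are $O(\Delta)$. Since $\pi_\sigma(-1)=0$, all coefficients of $\pi_\sigma(z)-1+(-z)^D$ are $O(\Delta)$. This proves \eqref{eq:main1}.

On the event of Proposition \ref{prop:in}, we have $n^{D-1}\Rk_n(\widehat\theta)\lesssim1/n$. The query is independent of the examples, so
\[
\Rk'_m(\widehat\theta;A)\lesssim\Ex\|E\|^{2D}+\frac1n\,\Ex(1+\|X\|)^{2D}.
\]
Here $E$ is $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ plus an average of $m$ i.i.d.\ centered matrices with bounded moments. So $\Ex\|E\|^{2D}\lesssim(\|\Sigma'-\Sigma\|^2+1/m)^D$, and \eqref{eq:main2} follows.
\end{proof}

\subsection{Necessity and the number of tasks}
\begin{proof}[Proof of Theorem \ref{thm:five}]
(1) Write $\Omega$ in $d\times d$ blocks $\Omega^{ij}$. The equation $\Omega[A]=sI$ is equivalent to
\begin{equation}\label{eq:conf}
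A^T\Omega^{11}A+A^T\Omega^{12}+\Omega^{21}A+\Omega^{22}=s\,A^T\Sigma^{-1}A .
\end{equation}
Five tasks give a linear system in $(\Omega,s_1,\dots,s_5)$ whose coefficients are polynomials in the tasks. It always has the solution $(J_0,1,\dots,1)$, and diversity means that it has corank one. By considering a nonzero minor, it suffices to exhibit one diverse tuple in $\mathcal T$. With $S=\sum_{i<d}e_ie_{i+1}^T$, take
\[
A_1=I,\quad A_2=2I,\quad A_3=3I,\quad A_4=\diag(1,\dots,d)+S^T,\quad A_5=I+S .
\]

The first three tasks show that $\Omega^{11}$, $\Omega^{12}+\Omega^{21}$ and $\Omega^{22}$ are multiples of $\Sigma^{-1}$. After subtracting a multiple of $J_0$ we have $\Omega^{11}=0$. With $Y=\Omega^{12}$, equation \eqref{eq:conf} becomes
\[
A^TY-YA+\tau\Sigma^{-1}A+\tau'\Sigma^{-1}=s\,A^T\Sigma^{-1}A
\]
for some reals $\tau,\tau'$.

The matrix $A_4$ has real eigenvectors $w_i$ with eigenvalues $i=1,\dots,d$. Multiplying by $w_i^T$ and $w_i$ gives $\tau i+\tau'=s_4i^2$ for all $i$, so $\tau=\tau'=s_4=0$. Multiplying by $w_i^T$ and $w_j$ then gives $w_i^TYw_j=0$ for $i\ne j$, so $Y$ is symmetric.

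For $A_5$, the left side is now skew-symmetric and the right side is symmetric, so both vanish. Thus $S^TY=YS$. This says that $Y_{ij}=h_{i+j}$ for a sequence with $h_t=0$ for $t\le d$. Finally, entry $(2,d-1)$ of $A_4^TY-YA_4=0$ reads $(3-d)h_{d+1}=0$, and entry $(i,d)$ reads $h_{i+d+1}=(d-i)h_{i+d}$ for $i<d$. Hence $Y=0$ and $\Omega=0$.

(2) The map $\Omega\mapsto(\Omega[A_i])_{i\le4}$ is a linear endomorphism of $\R^{4d^2}$. Its determinant is continuous in the tasks, so we may assume that the ranges of the $W_{A_i}$ are pairwise complementary. In suitable linear coordinates on $\R^{2d}$, these ranges are $\{y=0\}$, $\{x=0\}$, $\{y=x\}$ and $\{y=Hx\}$ for some matrix $H$. The map $Y\mapsto YH-H^TY$ sends symmetric matrices to skew-symmetric ones, so it annihilates some symmetric $Y\ne0$. The form $x^TYy'-y^TYx'$ vanishes on each of the four subspaces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
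Put $Z=I-X$. Let $\mathcal K_l$ be the set of integers in $[0,3^l)$ whose ternary digits are $0$ or $1$. Let $\V_l=\spn(z^j:j\in\mathcal K_l)$ and $\V_l^0=\{\pi\in\V_l:\pi(1)=0\}$.

We arrange that after $l\le L-1$ layers, each token $i$ keeps its input coordinates and stores $W_A\pi(Z)\xi_i$ for $\pi$ in a basis of $\V^0_l$. Suppose this holds for $l$. For every $\pi\in\V_l$, a fixed linear map then reads $\pi(Z)\xi_i$ from any token, and another reads $W_A\pi(Z)\xi_j$ from any context token. Every integer in $[0,3^l)$ is a sum of two elements of $\mathcal K_l$. So the next layer can use any score $\xi_j^Tq(Z)\xi_i$ with $\deg q<3^l$. Taking $q=1+z+\dots+z^{3^l-1}$, it writes $W_AZ^t(I-Z^{3^l})\xi_i$ for each $t\in\mathcal K_l$ into fresh coordinates. This completes the induction, using $2^Ld$ coordinates in total.

Since $z-z^p\in\V^0_{L-1}$, the vector $B(Z-Z^p)\xi_i$ is a linear function of the stored coordinates. We may add it to the prediction, by conjugating the network with a change of token coordinates that fixes the inputs. Let the last layer write to the label block, using
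\[
\text{the value }B(I+Z^p)\xi_j\quad\text{and the score }\xi_j^T\big(I+Z^{p+1}+\dots+Z^{2p}+R\big)\xi_i .
\]
Here $R$ can be any linear combination of terms $\pi(Z)\Omega[A]\pi'(Z)$ with $\pi,\pi'\in\V^0_{L-1}$. The identity
\[
z-z^p+(1+z^p)(1-z)(1+z^{p+1}+\dots+z^{2p})=1-z^{D}
\]
gives $f_{\theta,A}=f_A^*+B(I+Z^p)XR$.

For (1), take $R=X\Omega[A]X$. It vanishes on the support, and $f_{\theta,A}(I)-B=B\,\Omega[A]$.

For (2), let $\Omega\notin\R J_0$ have $\Omega[A]\in\R I$ on the support, and take
\[
R=X\Omega[A](I-Z^3)-(I-Z^3)\Omega[A]X .
\]
It vanishes on the support, and $[f_{\theta,A}-B]_1=B(\Omega[A]Z-Z\Omega[A])$. This is nonzero whenever $\Omega[A]$ is not a scalar. Lemma \ref{lem:risk}, applied to that single task, then gives the lower bound.

In both cases $\Omega\notin\R J_0$. By Theorem \ref{thm:five}(1), $\Omega[A]$ is not a scalar for some $A$. Being polynomial in $A^{-1}$, it is then not a scalar for almost every $A$.
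\end{proof}

\section{Conclusion}
For single-head linear transformers, the number of tasks needed to guarantee transfer does not grow with the dimension, the depth or the width. Five generic tasks suffice, and for wide networks four do not. The cause is the finite length of the training prompts, whose fluctuations can be cancelled to maximal order only by weights that treat all tasks alike.

Our results have limits. The constants come from compactness, so they are not explicit and are not claimed to be uniform under mesh refinement. We do not know whether the term $1/n$ in \eqref{eq:main2} is sharp. We analyze minimizers and near-minimizers of the risk, and do not show that gradient descent reaches them. Finally, the proof uses noiseless labels and one head per layer. With several heads the leading term is a sum of words, and a new argument would be needed.

\appendix
\section{Proofs for Section \ref{sec:in}}\label{app:in}
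\begin{lemma}\label{lem:risk}
For $n\ge n_0$ and all $\theta$,
\[
\Rk_n(\theta)\asymp\sum_{j=0}^Dn^{-j}\,\Ex_{A\sim P_\A}\big|[f_{\theta,A}-B]_j\big|^2 .
\]
\end{lemma}

\begin{proof}
Averaging over the query gives $\Rk_n(\theta)=\Ex\|f_{\theta,A}(X)-B\|_F^2$. All moments of $\Xi_n=\sqrt nE$ converge to those of a nondegenerate Gaussian law on symmetric matrices. So the Gram matrix of the monomials of degree at most $D$ in $\Xi_n$ has a positive definite limit. Thus $\Ex\|g(\Xi_n)\|_F^2\asymp|g|^2$ for $n\ge n_0$ and $\deg g\le D$. Apply this to $g=\sum_jn^{-j/2}[f_{\theta,A}-B]_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:in}]
\emph{Lower bound.} At $E=-I$, the polynomial $f_{\theta,A}-B$ equals $-B$. Its coefficient norm is therefore bounded below, and Lemma \ref{lem:risk} applies.

\emph{Construction.} Let $Z=I-X$, $D_l=(3^l-1)/2$, $\zeta=e^{2\pi i/3}$ and
\[
\pi_l(z)=\prod_{j=0}^{l-1}\frac{1-\zeta z^{3^j}}{1-\zeta},\qquad\text{so that}\qquad3^l(1-z)|\pi_l(z)|^2=1-z^{3^l}\ \text{ for real }z.
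\]
We use four blocks of size $d$ and maintain the following after $l$ layers. Blocks 1 and 3 hold the real and imaginary parts of $\Sigma^{1/2}\pi_l(Z)\xi_i$. Block 4 holds $B(I-Z^{D_l})\xi_i$. Block 2 holds its input plus block 4. In a context token, block 2 minus twice block 4 is then $BZ^{D_l}\xi_j$.

Take $Q_{l+1}=3^l\diag(\Sigma^{-1},0,\Sigma^{-1},0)$. Attention with a value $Y\xi_j$ then returns $Y(I-Z^{3^l})\xi_i$. For the complex block, use its own content times $\zeta/(1-\zeta)$ as the value. This turns $\pi_l$ into $\pi_{l+1}$. For blocks 2 and 4, use the value $BZ^{D_l}\xi_j$. This turns $D_l$ into $D_l+3^l=D_{l+1}$. After $L$ layers the output is $f_A^*$. Moreover, $\|P_l\|\le4$ and $\|Q_l\|\le3^{L-1}\|\Sigma^{-1}\|$.

\emph{Empirical minimizers.} For every $\theta$, each coordinate of the prediction error is a polynomial of bounded degree in $(A^{-1},\Xi_n,\xi_{n+1})$. Fix a basis of the space of all such polynomials, viewed as functions with $A$ restricted to $\supp(P_\A)$. Its Gram matrix has a positive definite limit as $n\to\infty$, and its fourth moments are bounded in $n$. By Chebyshev's inequality, for $n\ge n_0$ the empirical Gram matrix lies between $\frac12$ and $\frac32$ times the true one, with probability at least $1-C/N$. On this event,
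\[
\Rk_n(\widehat\theta)\le2\Rk_{n,N}(\widehat\theta)\le2\Rk_{n,N}(\theta^*)\le3\Rk_n(\theta^*)\lesssim n^{-D}.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:pde}}
\begin{proof}[Proof of Corollary \ref{cor:pde}]
The linear map from grid values to tridiagonal matrices is onto. Indeed, $b$ can be chosen to match the differences $A_{i,i+1}-A_{i+1,i}$, then $a$ to match the sums, and then $V$ to match the diagonal. So in case (1), $A$ has a density on the tridiagonal matrices, and Theorems \ref{thm:five} and \ref{thm:main} apply.

In case (2), $A$ has a density on the space $\mathcal S$ of symmetric tridiagonal matrices. Let $J_1$ be the form $x^Ty'-y^Tx'$. Then $J_1[A]=\Sigma^{1/2}(A^{-1}-A^{-T})\Sigma^{1/2}$ vanishes exactly when $A$ is symmetric. Theorem \ref{thm:nec}(1) gives the negative statement.

For the positive statement, repeat the proof of Theorem \ref{thm:five}(1) with $A_4=\diag(1,\dots,d)$ and $A_5=3I+S+S^T$. It shows that $Y$ is diagonal and commutes with $S+S^T$, so $Y$ is a scalar. Hence a form with $\Omega[A]\in\R I$ for all invertible $A\in\mathcal S$ lies in $\spn(J_0,J_1)$.

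Let $\Delta(\omega)=0$. The identities $[f_{\omega,A}-B]_j=0$ for $j<D$ are rational in $A$ and hold on a set of positive measure in $\mathcal S$. So they hold for all invertible $A\in\mathcal S$, and each of these circuits is exact. By Proposition \ref{prop:rigid}(1), $\Omega_{ij}=s_{ij}J_0+t_{ij}J_1$ for reals $s_{ij},t_{ij}$. Therefore
\[
\ell'_i=s_{i,p+1}I-t_{i,p+1}\Sigma^{1/2}A^{-1}\Sigma^{1/2}.
\]
The letters $H_p=s_{p,p+1}I$ and $H_D=\ell'_p$ are invertible for every $A=\lambda I$ with $\lambda\ne0$. This forces $t_{p,p+1}=0$. Since $\ell'_i\in\R\ell'_p$ for every invertible $A\in\mathcal S$, all the $t_{i,p+1}$ vanish.

Proposition \ref{prop:rigid}(2) now gives $\Psi_{ij}\in\spn(J_0,J_1)$. So the letters $\ell_{ij},\ell'_i,c_{ij}$ are the same scalars on all symmetric tasks. The derivation of \eqref{eq:readout} applies with the tasks $I$ and $2I$ in place of the support. The ranges of $W_I$ and $W_{2I}$ span $\R^{2d}$, so all $\Lambda_i,\Lambda_i'$ are multiples of $(0\ \ I)$. Hence $B^{-1}f_{\omega,A}$ is the same real polynomial for all symmetric $A$, and $f_{\omega,A}=f_A^*$ for all of them.

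By compactness, $|f_{\omega,A}-f^*_A|\to0$ as $\Delta(\omega)\to0$, uniformly over bounded $\omega$ and symmetric $A\in\A$. On the event of Proposition \ref{prop:in}, $\Delta(\omega(\widehat\theta))^2\lesssim1/n$. The last paragraph of the proof of Theorem \ref{thm:main} completes the argument.
\end{proof}

\end{document}
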